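# Exponential Collapse of Sample Covers under Non-Group Transformations

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu, An and Huang score a set $\mathcal G$ of data transformations by covering the sample in a pseudometric that makes travel along the orbit of any example free. For a group of isometries, this is the quotient metric. Otherwise it depends on the entire sample, and we ask what it measures as the sample size $n$ grows. We answer this for analytic families of isometries of a $d$-dimensional data manifold. Let $s=d-\dim\mathcal G^{-1}\mathcal G\ge2$, and suppose that $\mathcal G^{-1}\mathcal G$ has smaller dimension than the group generated by $\mathcal G$. Then the sample covering number decays exponentially in the resolution $\epsilon$, as $n\exp(-(\lambda+o(1))n^{1/s}\epsilon)$ with an explicit $\lambda$, until it reaches the covering number of the generated group. We also determine, with its leading constant, the largest discrepancy between the pseudometric and the quotient metric. Finally, we show that the sample cover can misrank transformations by a polynomial factor for models that are invariant only on their training examples.

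## 1 Introduction

The transformations used in learning are seldom closed under composition. Two changes of viewpoint taken from a prescribed family usually compose to one outside it. A family with few parameters can therefore generate a much larger group.

The *sample cover* of Zhu, An and Huang [1] is designed to accommodate such families. It moves from one example to another by hopping between the orbits of intermediate examples, and it pays only for the hops. Every new example is thus both a point to be covered and a possible shortcut between other points. This raises several questions. How fast does the sample covering number fall as the resolution increases? How many examples does it take for the shortcuts to recover the generated group? Does the resulting score reflect the family, the group, or something else?

Existing theory approaches these questions from two sides. For groups, sharp rates are governed by the dimension of the quotient [2, 3], but there the shortcuts do nothing. For shortest paths in a complete graph, sharp asymptotics are known when the edge lengths are independent [4, 5]. Here all $\binom n2$ lengths are determined by $n$ points, and the short edges concentrate near a lower-dimensional set.

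In this paper, we answer all three questions for analytic families of isometries.

**Contributions.** We first find the exact exponential rate at which the sample covering number decays (Theorem 3.3). It drops by a power of $n$ while the resolution grows by only a factor of order $\log n$, which never happens for a group. We then find the exact resolution at which the pseudometric recovers the generated group (Theorem 3.4).

The relevant scale is set by $\mathcal G^{-1}\mathcal G$. We show that the generalization gap of Lipschitz models that are invariant on the training sample is instead set by $\mathcal G$ (Theorem 5.1). The two exponents agree exactly when $\mathcal G$ has the same dimension as the group it generates.

## 2 Preliminaries

**Data.** Let $\mathcal M\subset\mathbb R^D$ be a compact smooth $d$-dimensional manifold without boundary. The sample $\mathcal S=\{x_i\}_{i=1}^n$ is i.i.d. from a distribution $\mathcal D$ with a positive continuous density $p$ on $\mathcal M$. Norms are Euclidean.

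**Data transformations.** Let $\mathcal G=g([-1,1]^k)$, where $g$ is a real-analytic map from a neighborhood of the cube to $O(D)$ and $g(0)=I$. We assume that the group $K$ generated by $\mathcal G$ is compact, preserves $\mathcal M$, and acts freely on it. The group $K$ is then connected. We write $\mathcal T=\mathcal G^{-1}\mathcal G$.

**Sample cover.** The direct orbit distance is
$$w(x,y)=\min_{g_1,g_2\in\mathcal G}\|g_1x-g_2y\|=\operatorname{dist}(y,\mathcal Tx).$$
As in [1, Section 4], $\rho_{\mathcal G}$ is the shortest-path pseudometric on the complete graph on $\mathcal S$ with edge costs $w$. The sample covering number $N(\epsilon,\mathcal S,\rho_{\mathcal G})$ is the least number of closed $\epsilon$-balls centered in $\mathcal S$ that cover $\mathcal S$.

**Quotient metric.** Put $d_K(x,y)=\operatorname{dist}(y,Kx)$. This is a pseudometric below $w$, so $d_K\le\rho_{\mathcal G}$, with equality when $\mathcal G=K$. For $\epsilon\le1$, the usual volume argument gives, with probability tending to one,
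$$N(\epsilon,\mathcal S,d_K)\asymp\min\{n,\epsilon^{-(d-\dim K)}\}.\tag{1}$$

**Notation.** The symbol $o_P(1)$ denotes a quantity tending to zero in probability. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $\mathcal M,\mathcal D,\mathcal G$ and on parameters declared fixed.

## 3 Sample Covers of Large Samples

This section identifies the quantities that control the sample cover (Section 3.1). It then gives the asymptotics of the covering number (Section 3.2) and of the pseudometric (Section 3.3).

### 3.1 Three Dimensions and a Growth Rate

Set
$$k_1=\dim\mathcal G,\qquad k_2=\dim\mathcal T,\qquad k_\infty=\dim K,$$
$$s=d-k_2,\qquad u=k_\infty-k_2,\qquad r_n=n^{-1/s}.$$
The distance from a typical orbit to the nearest other orbit in the sample has order $r_n$.

**Proposition 3.1.** *We have $k_1\le k_2\le\min\{2k_1,k_\infty\}$. Moreover, $k_1=k_2$ if and only if $k_1=k_\infty$.*

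The proof is in Appendix B.1. For an example, let $\mathcal M$ be a product of circles, and let $\mathcal G$ shift $j\ge2$ of the angles by $(a,a^2,\dots,a^j)$ with $|a|\le1$. Then $(k_1,k_2,k_\infty)=(1,2,j)$.

**Definition 3.2 (Growth rate induced by data transformations).** Let $\omega_s$ be the volume of the unit ball in $\mathbb R^s$. For continuous $f$, define
$$Qf(x)=\omega_s\int_{\mathcal Tx}f\,p\;d\mathrm{vol}_{k_2}.$$
The growth rate is
$$\lambda=(s!\,\Lambda)^{1/s},\qquad\text{where}\quad \Lambda=\lim_{j\to\infty}\Big(\min_{x\in\mathcal M}Q^j1(x)\Big)^{1/j}.$$
We also put
$$t_n^*=\frac{u}{s\lambda}\log n,\qquad \epsilon_n^*=t_n^*r_n.$$

The limit exists and lies in $(0,\infty)$ by Lemma A.4. If $K$ is abelian and preserves $\mathcal D$, then $Q1$ is constant on each $K$-orbit, and so
$$\Lambda=\omega_s\min_x p(x)\,\mathrm{vol}_{k_2}(\mathcal Tx).$$

### 3.2 Exponential Decay of the Sample Covering Number

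For a group, (1) says that $N(tr_n,\mathcal S,\rho_{\mathcal G})/n$ decays like $t^{-s}$. When $u\ge1$, the decay is exponential. The proof is in Appendix B.3.

**Theorem 3.3.** *Assume $u\ge1$ and $s\ge2$. For every deterministic sequence $t_n\to\infty$ with $t_n=O(\log n)$,*
$$N(t_nr_n,\mathcal S,\rho_{\mathcal G})=n\exp\Big(-\big(\lambda+o_P(1)\big)\min\{t_n,t_n^*\}\Big).$$

Between the resolutions $r_n$ and $\epsilon_n^*$, the cover therefore shrinks by the factor $n^{u/s+o(1)}$. The reason is that a ball grows like a branching process. Each newly reached orbit passes near further orbits, and these rarely lead back to orbits already visited. The minimum in Definition 3.2 appears because the region of slowest growth needs most of the centers.

### 3.3 Recovery of the Generated Group

The next theorem identifies what remains after the collapse. The proof is in Appendix B.4.

**Theorem 3.4.** *Assume $u\ge1$ and $s\ge2$. Then*
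$$\max_{i,j}\big(\rho_{\mathcal G}(x_i,x_j)-d_K(x_i,x_j)\big)=\big(1+o_P(1)\big)\frac{u}{s\lambda}\cdot\frac{\log n}{n^{1/s}}.$$

For fixed $\delta>0$ and $(1+\delta)\epsilon_n^*\le\epsilon\le1$, it follows from (1) that, with probability tending to one,
$$N(\epsilon,\mathcal S,\rho_{\mathcal G})\asymp\epsilon^{-(d-k_\infty)}.\tag{2}$$
Theorem 3.3 shows that (2) fails by a power of $n$ at resolution $(1-\delta)\epsilon_n^*$. If $K$ acts transitively, then $u=s$, and the entire sample has diameter $(1+o_P(1))\lambda^{-1}n^{-1/s}\log n$.

## 4 Consequences for Sample Cover Estimation

The algorithm of [1] computes direct orbit distances, then shortest paths, and then an approximate set cover. Under the assumptions of Theorem 3.3, we obtain three consequences for it.

**Choice of centers.** The upper bound in Theorem 3.3 is attained by choosing centers at random and adding the uncovered examples. Solving the set cover problem exactly does not improve the exponential rate.

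**Prediction from direct distances.** Suppose $Q1$ is constant, as it is for shifts of a torus with the uniform distribution. Lemma A.1 gives
$$\Pr\Big(\min_{j>1}w(x_1,x_j)>tr_n\Big)\to e^{-\Lambda t^s}.$$
The tails are uniformly controlled by (3) below, so this minimum has mean $\bar w_n\sim\Gamma(1+1/s)\Lambda^{-1/s}r_n$. For $r_n\ll\epsilon\le\epsilon_n^*$, Theorem 3.3 becomes
$$\log\frac{n}{N(\epsilon,\mathcal S,\rho_{\mathcal G})}=\big(1+o_P(1)\big)\,(s!)^{1/s}\,\Gamma(1+1/s)\,\frac{\epsilon}{\bar w_n}.$$

**Subsampling.** Within the collapse window, $\log(n/N)$ is asymptotically proportional to $n^{1/s}\epsilon$. A subsample loses shortcuts as well as points, so its normalized covering number needs this rescaling before it is compared with that of the full sample.

## 5 Selection of Data Transformations

The complexity bounds of [1] concern models that are invariant on the whole support of $\mathcal D$. In our setting such models are $K$-invariant. Augmentation and consistency regularization, however, constrain only the training orbits. We describe their ideal outcome by the class
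$$\mathcal H_{\mathcal S}=\{h:\mathcal M\to[-1,1]\;:\;h\text{ is 1-Lipschitz and constant on each }\mathcal Gx_i\}.$$
Its restrictions to $\mathcal S$ are exactly the $[-1,1]$-valued functions that are 1-Lipschitz for $\rho_{\mathcal G}$. Write $\mathfrak R_{\mathcal S}(\mathcal H)=\mathbb E_\sigma\sup_{h\in\mathcal H}\frac1n\sum_i\sigma_ih(x_i)$ for the empirical Rademacher complexity. The following result is proved in Appendix B.5.

**Theorem 5.1.** *Assume $s\ge3$, and allow any $u\ge0$. Then*
$$\mathbb E\,\mathfrak R_{\mathcal S}(\mathcal H_{\mathcal S})\asymp n^{-1/(d-k_2)},$$
*whereas*
$$\mathbb E\sup_{h\in\mathcal H_{\mathcal S}}\Big(\int h\,d\mathcal D-\frac1n\sum_ih(x_i)\Big)\asymp n^{-1/(d-k_1)}.$$

By Proposition 3.1, the first quantity is polynomially smaller than the second whenever $\dim\mathcal G<\dim K$. Two training examples may both be transformed to bring them together, while a test example has to be reached where it is.

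**Example 5.2 (A reversed ranking).** Let $\mathcal D$ be uniform on $(S^1)^d$ with $d\ge7$. Let $\mathcal G$ shift six angles by $(a,a^2,a^3,b,b^2,b^3)$, where $|a|,|b|\le1$. Its dimensions are $(2,4,6)$. Let $\mathcal G'$ be the group of all shifts of three fixed angles. Whenever $n^{-1/(d-4)}\ll\epsilon\ll1$,
$$\frac{N(\epsilon,\mathcal S,\rho_{\mathcal G})}{N(\epsilon,\mathcal S,\rho_{\mathcal G'})}\to0\quad\text{in probability}.$$
Indeed, the denominator has order $\min\{n,\epsilon^{-(d-3)}\}$. For $\epsilon\le2\epsilon_n^*$, this has order $n$, and the numerator is $o_P(n)$. For larger $\epsilon$, the numerator has order $\epsilon^{-(d-6)}$ by (2).

The sample cover thus prefers $\mathcal G$ throughout this range. Yet the gap in Theorem 5.1 has order $n^{-1/(d-2)}$ for $\mathcal G$ and the smaller order $n^{-1/(d-3)}$ for $\mathcal G'$. This is consistent with the theorems of [1], but it limits their selection rule when invariance is imposed only on the training set.

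## 6 Related Work

**Generalization under invariance.** The pseudometric, the covering number and the selection rule are due to [1], which examines the effect of sample size experimentally. Rates for group-invariant estimation appear in [2, 3]. Partial equivariance is treated in [6], and augmentation by subsets of a group is analyzed by Fourier methods in [7]. The constraint defining $\mathcal H_{\mathcal S}$ is a full-orbit version of the hard consistency constraint in [8]. Distances between transformation manifolds go back to tangent distance [9]. To our knowledge, no earlier work determines the asymptotics of $\rho_{\mathcal G}$ beyond the group case.

**Random shortest-path metrics.** Janson [4] determined distances in the complete graph with independent uniform or exponential weights. Bhamidi and van der Hofstad [5] treated powers of exponential weights, and our $\lambda$ reduces to their Malthusian rate when $\Lambda=1$. Inhomogeneous and spatial versions are studied in [10, 11]. The closest covering result is that of Bringmann et al. [12]: for independent exponential weights, an expected $O(1+ne^{-\Delta n/5})$ clusters of diameter $6\Delta$ suffice. Theorem 3.3 gives matching exponential rates for dependent geometric weights, and Theorem 3.4 identifies the geometry that survives the collapse.

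Our proofs borrow Janson's lower-tail argument [13], the tree-graph bound of Aizenman and Newman [14], and the smoothing of analytic surface measures under convolution, as in Ricci and Stein [15]. We prove the versions that we need.

## 7 Conclusion

A family of transformations has three relevant dimensions. The dimension of $\mathcal G$ governs invariance on the training set. The dimension of $\mathcal G^{-1}\mathcal G$ sets the scale at which the sample cover begins to shrink. The dimension of the generated group describes the cover after its exponential collapse. Our results are asymptotic and concern analytic isometries generating a free action. Non-invertible transformations, such as cropping, remain open.

## A Geometric Estimates

The sets $\mathcal G$, $\mathcal G^{-1}$, $\mathcal T$ and $K$ are compact and subanalytic. We use the following standard facts.

- A compact subanalytic set of dimension $j$ is an analytic image of a compact analytic $j$-manifold. It is a smooth $j$-manifold outside a compact subanalytic set of smaller dimension [16].
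- If $\mathcal A$ is a nonempty bounded subanalytic set, then $\dim(\overline{\mathcal A}\setminus\mathcal A)<\dim\mathcal A$ [16].
- For a closed set that is a Lipschitz image of a bounded subset of $\mathbb R^j$, the $j$-dimensional Minkowski content equals the Hausdorff measure [17, 3.2.39].

By freeness and compactness, the maps $\xi\mapsto\xi x$ from $K$ to $\mathcal M$ are uniformly bi-Lipschitz embeddings. A compact subanalytic set $\mathcal A\subset K$ of dimension $j$ contains a $j$-disc and is covered by $O(r^{-j})$ balls of radius $r$. Hence, uniformly in $x$ and $0<r\le1$,
$$\mathcal D\{y:\operatorname{dist}(y,\mathcal Ax)\le r\}\asymp r^{d-j}.\tag{3}$$
Embedding the compact manifold $\mathcal M/K$ in a Euclidean space gives a smooth $K$-invariant map $\Psi$ with $\|\Psi(x)-\Psi(y)\|\asymp d_K(x,y)$.

For the rest of Appendix A, assume $u\ge1$. Let $\nu$ be $k_2$-dimensional Hausdorff measure on $\mathcal T$. Then $Qf(x)=\int f(\tau x)J(\tau,x)\,d\nu(\tau)$, where $J$ is continuous in $x$ and lies between two positive constants. In particular, $Q$ preserves continuity.

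**Lemma A.1 (Thin tubes).** *Fix a continuous $f$. Let $\psi$ be $1_{[0,1]}$, or let $\psi(a)=e^{-\theta a}1\{a\le b\}$ with $\theta>0$ and $b\le\infty$. Uniformly in $x$, as $r\to0$,*
$$r^{-s}\int\psi\Big(\frac{w(x,y)}r\Big)f(y)\,d\mathcal D(y)\to Qf(x)\int_0^\infty\psi(a)\,sa^{s-1}da,$$
$$r^{-s-1}\int\psi\Big(\frac{w(x,y)}r\Big)f(y)\big(\Psi(y)-\Psi(x)\big)\,d\mathcal D(y)\to0.$$

*Proof.* The second form of $\psi$ is a mixture of indicators of intervals $[0,a]$. By (3) and dominated convergence, it suffices to treat $1_{[0,1]}$.

Let $\mathcal T_\eta$ be the closed $\eta$-neighborhood in $\mathcal T$ of its singular set. By the statement on Minkowski content, $\mathcal T_\eta$ is covered by $(C\nu(\mathcal T_\eta)+o(1))r^{-k_2}$ balls of radius $r$. Thus the $2r$-neighborhood of $\mathcal T_\eta x$ contributes at most $C\nu(\mathcal T_\eta)+o(1)$ to either expression.

The rest of the tube is covered by normal coordinates $y=\exp_z v$. Here $z\in(\mathcal T\setminus\mathcal T_\eta)x$, and $v$ lies in the $s$-dimensional normal space to $\mathcal Tx$ in $T_z\mathcal M$. For fixed $\eta$, compactness gives, uniformly, a Jacobian $1+o(1)$ and
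$$w(x,y)=(1+o(1))\|v\|,\qquad \Psi(y)-\Psi(x)=D\Psi(z)v+O(r^2).$$
Also $(fp)(y)=(fp)(z)+o(1)$. Integrating over $\|v\|\le r$ gives the factor $\omega_sr^s$ in the first expression. In the second, the linear term integrates to zero. Finally, $\nu(\mathcal T_\eta)\to0$ as $\eta\to0$. ∎

**Lemma A.2 (Smoothing).** *There are probability measures $\nu_-,\nu_+$ on $\mathcal T$ and an integer $m\ge2$ such that*
$$c\nu_-\le\nu\le C\nu_+,\qquad \nu_-^{*m}\ge c\,\mathrm{Haar},\qquad \nu_+^{*m}\le C\,\mathrm{Haar}.$$
*Every ball of radius $r\le1$ centered in $\mathcal T$ has $\nu_-$-measure at most $Cr^{k_2}$ and $\nu_+$-measure at least $cr^{k_2}$.*

*Proof.* Let $\Theta(a,b)=g(a)^{-1}g(b)$. The interior points of the parameter cube at which $\Theta$ has maximal rank form a dense open set. Its image is a union of $k_2$-discs and is dense in $\mathcal T$. The complement of that image has smaller dimension. Thus $\nu$ has full support, and the constant rank theorem gives $\nu\ll\Theta_*\mathrm{Leb}$.

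Since $K=\bigcup_j\mathcal T^j$, some $\mathcal T^j$ has positive Haar measure. By Sard's theorem, the product of $j$ copies of $\Theta$ is a submersion somewhere. By analyticity it is a submersion almost everywhere. Therefore $\nu^{*j}\ll\mathrm{Haar}$.

Take an analytic surjection $F:\mathcal N\to\mathcal T$ from a compact $k_2$-manifold. Discard the components on which its rank is always below $k_2$. Their images are $\nu$-null, so the remaining compact image is dense and equals $\mathcal T$. Let $\nu_+$ be the image under $F$ of normalized volume. The area formula gives $\nu\le C\nu_+$ and $\nu_+\ll\nu$. The lower bound on balls holds because $F$ is Lipschitz.

The product map $\Phi:\mathcal N^j\to K$ sends volume to the absolutely continuous measure $\nu_+^{*j}$. It is therefore a submersion somewhere on each component. Sublevel sets of a nonzero analytic function have locally polynomially small volume. Applying this to minors of $D\Phi$, the set where its $k_\infty$-th singular value is at most $\eta$ has volume at most $C\eta^c$. Cover the complement by balls of radius $c\eta$ and apply the implicit function theorem on each. For Borel $\mathcal A\subset K$, this gives
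$$\nu_+^{*j}(\mathcal A)\le C\eta^c+C\eta^{-C}\mathrm{Haar}(\mathcal A).$$
Optimizing $\eta$ gives $\nu_+^{*j}(\mathcal A)\le C\,\mathrm{Haar}(\mathcal A)^c$. Taking $\mathcal A$ to be a superlevel set shows that the density lies in $L^q$ for some $q>1$. By Young's inequality, all sufficiently high convolution powers of $\nu_+$ have bounded density.

Let $\nu_-$ be the normalized restriction of $\nu$ to the union of a closed smooth $k_2$-disc and its inverse. It is symmetric, satisfies the upper bound on balls, and is at most $C\nu_+$. Some power of it thus has a bounded symmetric density $f$. The function $f*f$ is continuous and positive at $I$. Since $K$ is compact and connected, a further power is positive everywhere. Any sufficiently large $m$ now works. ∎

Put $E_\ell(x,y)=1\{w(x,y)\le\ell\}$. Let $E_\ell^{(j)}$ be the $j$-fold composition of this kernel with respect to the measure $n\mathcal D$.

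**Lemma A.3 (Short paths).** *For sufficiently small $\ell$, the following hold.*

1. *$E_\ell^{(m+1)}(x,y)\le C(n\ell^s)^m\ell^u$ for all $x,y$.*
2. *$E_\ell^{(m+1)}(x,y)\ge c(n\ell^s)^m\ell^u$ whenever $d_K(x,y)\le\ell/2$.*
3. *There is $\alpha>0$ such that $\sup E_\ell^{(3)}\le n^{-2\alpha}$ for $\ell=r_n\log^2n$ and all large $n$.*

*Proof.* For a probability measure $\mu$ on $\mathcal T$, define a Markov kernel $P_a^\mu$ as follows. From $x$, draw $\tau\sim\mu$, and then draw $z$ from $\mathcal D$ conditioned on $\|z-\tau x\|\le a$. Its density is comparable to $a^{-d}\mu\{\tau:\|z-\tau x\|\le a\}$. Lemma A.2 gives
$$cP_{\ell/(4m)}^{\nu_-}(x,dz)\le\ell^{-s}E_\ell(x,z)\,\mathcal D(dz)\le CP_{2\ell}^{\nu_+}(x,dz).$$
Because the transformations are isometries, $m$ steps of $P_a^\mu$ end within $ma$ of $\xi x$, where $\xi\sim\mu^{*m}$.

The set of $\xi$ with $w(\xi x,y)\le(2m+1)\ell$ is covered by $O(\ell^{-k_2})$ balls of radius $O(\ell)$. Its Haar measure is $O(\ell^u)$, which proves part 1.

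For part 2, choose $\xi_0\in K$ with $\|\xi_0x-y\|\le\ell/2$. Every $\xi$ within $c\ell$ of $\mathcal T\xi_0$ satisfies $w(\xi x,y)\le3\ell/4$. These elements have Haar measure at least $c\ell^u$, and the $m$ steps add an error of at most $\ell/4$.

For part 3, view $E=E_\ell$ as a self-adjoint operator on $L^2(n\mathcal D)$, and write $e_y=E(\cdot,y)$. By (3) and part 1,
$$\|e_y\|^2\le\log^Cn,\qquad \|E^me_y\|^2=E^{(2m+2)}(y,y)\le\ell^u\log^Cn.$$
The spectral theorem and Hölder's inequality give
$$E^{(3)}(x,y)=\langle e_x,Ee_y\rangle\le\|e_x\|\,\|e_y\|^{1-1/m}\|E^me_y\|^{1/m}\le\ell^{u/(2m)}\log^Cn.\qquad∎$$

**Lemma A.4 (Growth rate).** *The limit $\Lambda$ exists in $(0,\infty)$, and the following hold.*

1. *For $0<\Lambda'<\Lambda$, some positive continuous $\phi$ satisfies $Q\phi\ge\Lambda'\phi$.*
2. *For $\Lambda'>\Lambda$, there are $j$, $x_*$ and $v>0$ such that $Q^j1\le(\Lambda')^j$ on $\{x:d_K(x,x_*)\le3v\}$.*

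*Proof.* The numbers $a_j=\min Q^j1$ are supermultiplicative and lie between $c^j$ and $C^j$. Hence $\Lambda=\lim a_j^{1/j}=\sup_ja_j^{1/j}$.

For part 1, choose $j$ with $a_j\ge(\Lambda')^j$ and take $\phi=\sum_{i=0}^{j-1}(\Lambda')^{-i}Q^i1$.

For part 2, Lemma A.2 gives $Q^mf(x)\asymp\int_Kf(\xi x)\,d\xi$ for $f\ge0$. The right side is constant on orbits. For $j\ge m$, we therefore have $Q^j1\le Ca_j\le C\Lambda^j$ on the whole orbit of a minimizer $x_*$ of $Q^j1$. Take $j$ large and use continuity. ∎

## B Proofs

### B.1 Proof of Proposition 3.1

Put $X_i=(\partial_ig)g^{-1}$, and let $V_a$ be the span of the $X_i(a)$. Its dimension is at most $k_1$, with equality on a dense open set. The rank of $\Theta(a,b)=g(a)^{-1}g(b)$ is $\dim(V_a+V_b)$. Together with $\mathcal T\subset K$, this proves the inequalities.

If $k_2=k_1$, every $V_a$ lies in one space $V$ of dimension $k_1$. The identity $[X_i,X_j]=\partial_iX_j-\partial_jX_i$, evaluated where $V_a=V$, shows that $V$ is a Lie subalgebra. Since $g(0)=I$, the map $g$ takes values in the corresponding connected subgroup. That subgroup contains $K$, so $k_\infty=k_1$. The converse follows from the inequalities. ∎

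### B.2 Growth of Balls

In Appendices B.2–B.4, assume $u\ge1$ and $s\ge2$, and write $r=r_n$. We start with a weighted form of Janson's inequality.

**Lemma B.1.** *Let $\Pi$ be a Poisson process with finite atomless intensity. Let $Z(\Pi)=\sum_\gamma W(\gamma)$, where $\gamma$ ranges over nonempty tuples of distinct points of bounded length, and $W\ge0$ is bounded. Put $Y_\gamma=Z(\Pi\cup\gamma)-Z(\Pi)$. If $\mathbb EY_\gamma\le\Delta$ whenever $W(\gamma)>0$, then*
$$\Pr(Z=0)\le e^{-\mathbb EZ/\Delta}.$$

*Proof.* Let $\mathcal L(a)=\mathbb Ee^{-aZ}$. Both $Z$ and $Y_\gamma$ are increasing in $\Pi$. Apply the multivariate Mecke formula, the Harris inequality that decreasing functions are positively correlated [18], and Jensen's inequality. With $d\gamma$ denoting the product intensity,
$$-\mathcal L'(a)=\int W(\gamma)\,\mathbb E\big[e^{-aZ}e^{-aY_\gamma}\big]\,d\gamma\ge\mathcal L(a)\,e^{-a\Delta}\,\mathbb EZ.$$
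Divide by $\mathcal L(a)$ and integrate over $a\ge0$. ∎

Now let $\Pi$ have intensity $n\mathcal D$. For $x\in\mathcal M$, let $U_\delta(x,t)$ consist of the points $y\in\Pi$ that satisfy $d_K(x,y)\le\delta tr$ and can be reached from $x$ through points of $\Pi$ at total cost at most $tr$.

**Lemma B.2 (Lower bound on growth).** *Fix $0<\theta<\lambda$ and $0<\delta<1$. There is $t_0$ such that, for all large $n$, all $x$, and $t_0\le t\le t_n^*$,*
$$\Pr\big(|U_\delta(x,t)|<e^{\theta(1-\delta)t}\big)\le Ce^{-ct^s}.$$

*Proof.* The idea is to scatter a sparse independent set of targets and to show that a cheap path reaches one of them. A small ball would miss all the targets with probability bounded below.

**Problem setup.** Put $t'=(1-\delta)t$ and $\beta=e^{-\theta t'}$. The targets form an independent Poisson process $\Pi'$ of intensity $\beta n\mathcal D$. Write $E=E_\ell$ with $\ell=r\log^2n$.

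Since $\int_0^\infty e^{-\theta a}sa^{s-1}da=s!/\theta^s>1/\Lambda$, Lemmas A.1 and A.4 provide a positive continuous $\phi$ and constants $b<\infty$, $\zeta<1$ with the following property. For large $n$, the kernel $A(y,z)=e^{-\theta w(y,z)/r}1\{w(y,z)\le br\}$ satisfies
$$A\phi(y):=n\int A(y,z)\phi(z)\,d\mathcal D(z)\ge\phi(y)/\zeta.$$
Thus $q(y,z)=A(y,z)\phi(z)/A\phi(y)$ is a transition density with respect to $n\mathcal D$. Along any sequence of $j$ steps with total cost $ar$, the factors $\phi$ telescope and give
$$\prod q\le C\zeta^je^{-\theta a}.\tag{4}$$
Let $q_0(x,\cdot)$ be the constant probability density, with respect to $n\mathcal D$, on $\{z:w(x,z)\le\delta tr/4\}$. By (3), $q_0\le Ct^{-s}$. Both $q_0$ and $q$ are at most $CE$.

**Summary.** Step (I) shows that a path drawn from these kernels usually has few shortcuts. Step (II) bounds the weight of the paths that meet such a path. Step (III) applies Lemma B.1.

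**Step (I).** Start at $y_0=x$, take one step with $q_0$, and continue with $q$. Stop at the first $L$ for which $\sum_{i=2}^Lw(y_{i-1},y_i)\ge t'r$. Call the stopped path *good* if:

- (a) $L\le C_0t$;
- (b) $d_K(x,y_{L-1})\le\delta tr$;
- (c) for $0\le i<j\le L$, we have $E^{(2)}(y_i,y_j)\le n^{-\alpha}$, and also $E(y_i,y_j)=0$ if $j\ge i+2$.

By (3) and $q\le C$, every $q$-step costs at least $cr$ with conditional probability at least $1/2$. Hence $\mathbb EL\le Ct$, and (a) holds with probability at least $0.9$ for a suitable $C_0$.

By Lemma A.1, the increments of $\Psi(y_i)$ after the first have size $O(r)$ and conditional mean $o(r)$. Doob's inequality gives, with probability at least $0.9$,
$$\max_{1\le i\le C_0t}d_K(y_1,y_i)\le o(tr)+C\sqrt t\,r.$$
Since $d_K(x,y_1)\le\delta tr/4$, this and (a) imply (b) when $t_0$ and $n$ are large.

For (c), condition on the chain up to time $j-1$, or up to time $j-2$, respectively. Lemma A.3(3) gives
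$$\mathbb E\,E^{(2)}(y_i,y_j)\le Cn^{-2\alpha}\quad(j\ge i+1),\qquad \mathbb E\,E(y_i,y_j)\le Cn^{-2\alpha}\quad(j\ge i+2).$$
Apply Markov's inequality and a union bound over the $O(\log^2n)$ pairs with $j\le C_0t$. It follows that the path is good with probability at least $1/2$.

Let $Z$ be the sum of
$$W(\gamma)=\beta^{-1}q_0(y_0,y_1)\prod_{i=2}^Lq(y_{i-1},y_i)$$
over good stopped paths $\gamma$ with distinct $y_1,\dots,y_{L-1}\in\Pi$ and $y_L\in\Pi'$. The Mecke formula gives $\mathbb EZ\ge1/2$.

**Step (II).** Fix a good $\gamma$ and insert its points into their respective processes. Then $Y_\gamma$ is the total weight of the good paths $\gamma'$ that use an inserted point. We compute its expectation by integrating over the other points of $\gamma'$, which we call new.

Cut $\gamma'$ at its visits to $\{y_0,\dots,y_L\}$. By (c), a piece between two successive visits is either an edge of $\gamma$ or a *bridge*, meaning at least two steps with all interior points new. If $\gamma'$ does not end at $y_L$, there is also a final piece through new points. That piece integrates to at most one, including the factor $\beta^{-1}$. Indeed, it is a stopped Markov chain whose last point has intensity $\beta n\mathcal D$.

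A bridge with prescribed endpoints and number of steps integrates to at most $Cn^{-\alpha}$. For two steps this is (c). For more steps, apply Lemma A.3(3) to the last three and integrate out the others. In the same way, Lemma A.3(1) bounds a bridge of more than $m$ steps by
$$n^{-u/s}\log^Cn.\tag{5}$$

If there are no bridges, $\gamma'$ follows $\gamma$ up to some $y_i$ with $i\ge1$. By (4), the contribution is at most $Ct^{-s}\zeta^i$ for $i<L$. For $i=L$, it is at most $Ct^{-s}\beta^{-1}e^{-\theta t'}=Ct^{-s}$. These terms sum to at most $Ct^{-s}$.

Suppose there are $j\ge1$ bridges. Their endpoints, their numbers of steps and the last visit can be chosen in at most $(C\log n)^{3j+1}$ ways. These choices determine the $j+1$ possibly empty runs along $\gamma$, and each run has weight at most $C$ by (4). If $\gamma'$ does not end at $y_L$, each choice therefore contributes at most $(Cn^{-\alpha})^j$.

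If $\gamma'$ ends at $y_L$, we must also absorb the factor $\beta^{-1}$. There are two cases.

- Some bridge has more than $m$ steps. Since $t\le t_n^*$, we have $\beta^{-1}\le n^{u\theta/(s\lambda)}$. Its product with (5) is polynomially small because $\theta<\lambda$.
- Every bridge has at most $m$ steps. The bridges then contribute at most $jmbr$ to the stopping sum, so the runs contribute at least $(t'-jmb)r$. By (4), the product of the run weights is at most $C^j\beta$.

Consequently, for some $\alpha'>0$,
$$\mathbb EY_\gamma\le Ct^{-s}+\sum_{j\ge1}\big(n^{-\alpha'}\log^Cn\big)^j\le Ct^{-s}.$$
The last inequality uses $t=O(\log n)$.

**Step (III).** Lemma B.1, applied to the disjoint union of the two processes, gives $\Pr(Z=0)\le e^{-ct^s}$. If $Z>0$, some target is within $w$-distance $br$ of $U_\delta(x,t)$, since $y_{L-1}$ belongs to that set. Given $\Pi$ with $|U_\delta(x,t)|<\beta^{-1}$, the number of such targets is Poisson with mean at most $Cb^s$. Therefore
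$$e^{-Cb^s}\Pr\big(|U_\delta(x,t)|<\beta^{-1}\big)\le\Pr(Z=0).\qquad∎$$

For the upper bound on growth, let $B_i(t)=\{y\in\mathcal S:\rho_{\mathcal G}(x_i,y)\le tr\}$.

**Lemma B.3 (Upper bound on growth).** *Fix $\theta>\lambda$. There are $x_*$ and $v>0$ such that the sets $\mathcal V_a=\{x:d_K(x,x_*)\le av\}$ have the following property. For every fixed $j\ge1$, all large $n$, $t\le t_n^*$ and $x\in\mathcal V_2$,*
$$\mathbb E\big[|B_1(t)|^j\mid x_1=x\big]\le C_je^{j\theta t}.$$

*Proof.* Let $A(y,z)=e^{-\theta w(y,z)/r}$, acting with respect to $n\mathcal D$. By (3), these operators are uniformly bounded in the supremum norm. Lemma A.1 and induction give $A^i1\to(s!\theta^{-s})^iQ^i1$ uniformly for each fixed $i$.

Apply Lemma A.4(2) with $\Lambda<\Lambda'<\theta^s/s!$. For some $i$ and $\zeta<1$, it gives $A^i1\le\zeta$ on $\mathcal V_3$ for all large $n$. The restriction $\tilde A$ of the kernel to $\mathcal V_3\times\mathcal V_3$ therefore satisfies
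$$\sup_{\mathcal V_3}\sum_{L\ge0}\tilde A^L1\le\chi$$
for a constant $\chi\ge1$.

Fix a shortest-path tree rooted at $x_1$. Any $j$-tuple in $B_1(t)$ spans a rooted subtree of cost at most $jtr$. Its vertices lie in $\mathcal V_3$, because $tr\to0$. Thus $|B_1(t)|^j$ is at most $e^{j\theta t}$ times the sum of $\prod_e\tilde A(e)$ over all trees on sample points that are spanned by the root and $j$ labeled marks.

Cutting at marks and branch points divides such a tree into at most $2j$ paths. The number of ways to join these paths depends only on $j$. Each non-root vertex is a distinct example, with at most $n$ choices for its index. Taking expectations and integrating from the leaves therefore gives a factor at most $\chi$ for each path. ∎

### B.3 Proof of Theorem 3.3

By passing to subsequences, we may treat $t=t_n\le t_n^*$ and $t\ge t_n^*$ separately. Assume first that $t\le t_n^*$.

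**Upper bound.** Fix $\theta<\lambda$ and a small $\delta>0$. Except with probability $e^{-cn}$, the points $x_2,\dots,x_n$ can be coupled to contain a Poisson process of intensity $n'\mathcal D$, where $n'=(1-\delta)n$. For large $n$, we have $(1-\delta)t\le t_{n'}^*$ and $(1-\delta)r_{n'}\le r_n$. With $b=e^{\theta(1-\delta)^2t}$, Lemma B.2 gives
$$\Pr(|B_1(t)|<b)\le Ce^{-ct^s}+e^{-cn}.$$
Select each example independently with probability $t^2/b$, and then add every uncovered example. This gives
$$\mathbb EN(tr,\mathcal S,\rho_{\mathcal G})\le n\big(t^2/b+e^{-t^2}+Ce^{-ct^s}+e^{-cn}\big).$$
The first term dominates because $s\ge2$. Apply Markov's inequality, and let $\theta\uparrow\lambda$ and $\delta\downarrow0$.

**Lower bound.** Fix $\theta>\lambda$ and $\delta>0$, and now put $b=e^{(\theta+\delta)t}$. With probability tending to one, the set $\mathcal V_1$ of Lemma B.3 contains at least $cn$ examples. Every center covering one of them lies in $\mathcal V_2$. For a fixed $j$ with $(j-1)\delta>\theta$,
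$$\mathbb E\sum_{i:\,x_i\in\mathcal V_2}|B_i(t)|\,1\{|B_i(t)|>b\}\le C_j\,n\,e^{j\theta t}b^{1-j}=o(n).$$
Hence all the balls centered in $\mathcal V_2$ with more than $b$ points together cover only $o_P(n)$ examples. With probability tending to one, any cover needs at least $cn/(2b)$ centers. Let $\theta\downarrow\lambda$ and $\delta\downarrow0$.

**Beyond the collapse.** Suppose $t_n^*\le t=O(\log n)$. The upper bound follows by monotonicity. By (3) and a Chernoff bound, with probability tending to one every $d_K$-ball of radius $tr$ centered in $\mathcal S$ contains at most
$$Cn(tr)^{d-k_\infty}=n^{u/s+o(1)}$$
examples. Since $d_K\le\rho_{\mathcal G}$ and $e^{\lambda t_n^*}=n^{u/s}$, the lower bound follows. ∎

### B.4 Proof of Theorem 3.4

Fix $0<\eta<1/4$.

**Lower bound.** Put $t=(1-\eta)t_n^*$, and choose $\theta>\lambda$ with $(1-\eta)\theta<\lambda$. Partition $\mathcal V_1$ into $O(r^{-(d-k_\infty)})=O(n^{1-u/s})$ sets of $d_K$-diameter at most $r$. With probability tending to one, $\mathcal V_1$ contains at least $cn$ examples. By Cauchy–Schwarz, at least $cn^{1+u/s}$ ordered pairs of them then satisfy $d_K\le r$.

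By Lemma B.3, the expected number of pairs in $\mathcal V_1$ with $\rho_{\mathcal G}\le tr$ is at most $Cne^{\theta t}=o(n^{1+u/s})$. Hence, with probability tending to one, some pair satisfies $\rho_{\mathcal G}-d_K\ge(t-1)r$.

**Upper bound.** Condition on $x_1,x_2$, and choose $x'\in Kx_1$ with $\|x'-x_2\|=d_K(x_1,x_2)$. We grow balls from $x_1$ and $x'$ and then join them by $m+1$ short steps.

Fix $\theta<\lambda$ and $0<\delta\le\eta$ with $(1+2\eta)(1-\delta)\theta\ge(1+\eta)\lambda$. Put $n'=(1-2\delta)n$. Except with probability $e^{-cn}$, the remaining examples can be coupled to contain independent Poisson processes $\Pi$ and $\Pi'$, of intensities $n'\mathcal D$ and $\delta n\mathcal D$.

Let $t=(\tfrac12+\eta)t_{n'}^*$, and form $U=U_\delta(x_1,t)$ and $U'=U_\delta(x',t)$ from $\Pi$. Since $s\ge2$, Lemma B.2 gives
$$|U||U'|\ge cn^{(1+\eta)u/s}$$
with probability $1-o(n^{-2})$. Put $\ell=4\delta t\,r_{n'}$. Every $y\in U$ and $y'\in U'$ satisfy $d_K(y,y')\le\ell/2$.

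With probability $1-o(n^{-2})$, every $z\in\mathcal M$ is within $w$-distance $\ell$ of at most $\log^Cn$ points of $\Pi$. This follows from (3) and a Chernoff bound over an $\ell$-net, because $w$ is 1-Lipschitz in each argument.

Condition on $\Pi$ having both properties. Let $Z$ be the sum, over tuples of $m$ distinct points of $\Pi'$, of
$$W(z_1,\dots,z_m)=\sum_{y\in U,\;y'\in U'}E_\ell(y,z_1)E_\ell(z_1,z_2)\cdots E_\ell(z_m,y').$$
Since $\ell\ge r_n$, Lemma A.3(2) gives $\mathbb EZ\ge cn^{\eta u/s}$. On the other hand,
$$W(z_1,\dots,z_m)\le(\log^Cn)\prod_{i<m}E_\ell(z_i,z_{i+1}).$$
A tuple counted by $Y_\gamma$ has at least one coordinate fixed at a point of $\gamma$, and there are boundedly many ways to specify the fixed coordinates. Integrate the free coordinates from the two ends toward a fixed one. Each gives a factor at most $Cn\ell^s\le\log^Cn$. Hence $\mathbb EY_\gamma\le\log^Cn$, and Lemma B.1 shows that $Z>0$ with probability $1-o(n^{-2})$.

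We obtain a walk from $x_1$ to $x'$, with all interior points in $\mathcal S$, of cost at most $2t\,r_{n'}+(m+1)\ell$. Replacing its endpoint by $x_2$ adds at most $\|x'-x_2\|$. Thus
$$\rho_{\mathcal G}(x_1,x_2)-d_K(x_1,x_2)\le\big(2+4(m+1)\delta\big)t\,r_{n'}\le\big(1+O(\eta)\big)\epsilon_n^*,$$
where the implied constant depends only on $m$. Take a union bound over all pairs and let $\eta\downarrow0$. ∎

### B.5 Proof of Theorem 5.1

**Lower bounds.** Call $x_i$ *isolated* if $w(x_i,x_j)>2cr_n$ for all $j\ne i$. By (3), this has probability at least $1/2$ for small $c$. For any signs $\sigma_i$, the function
$$h(x)=\sum_{i\text{ isolated}}\sigma_i\big(cr_n-\operatorname{dist}(x,\mathcal Gx_i)\big)_+$$
belongs to $\mathcal H_{\mathcal S}$. Hence $\mathbb E\mathfrak R_{\mathcal S}(\mathcal H_{\mathcal S})\ge cr_n/2$.

For the gap, take $h(x)=\min\{1,\operatorname{dist}(x,\bigcup_i\mathcal Gx_i)\}$. It belongs to $\mathcal H_{\mathcal S}$ and vanishes on $\mathcal S$. By (3), it is at least $cn^{-1/(d-k_1)}$ on a set of measure at least $1/2$.

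**Upper bounds.** Split $\mathcal S$ into two nearly equal halves $\mathcal S_1,\mathcal S_2$, and bound the contribution of each half separately. For the complexity, it suffices to bound $\mathbb E\mathfrak R_{\mathcal S_2}(\mathcal F)$ with $\mathcal F=\mathcal H_{\mathcal S}$. For the gap, use $\mathcal H_{\mathcal S}\subset\mathcal H_{\mathcal S_1}$ and symmetrize conditionally on $\mathcal S_1$. This leads to the same quantity with $\mathcal F=\mathcal H_{\mathcal S_1}$. Put $\bar s=d-k_2$ in the first case and $\bar s=d-k_1$ in the second.

Define the pseudometric $\varrho(x,y)=\sup_{h\in\mathcal F}|h(x)-h(y)|$. For $x\in\mathcal S_2$ and $y\in\mathcal S_1$, it is at most $\operatorname{dist}(y,\mathcal Tx)$ in the first case and at most $\operatorname{dist}(y,\mathcal G^{-1}x)$ in the second.

Let $A_j$ consist of the first $4^{j\bar s}$ points of $\mathcal S_1$, for $0\le j\le J$, with $J$ as large as possible. By (3),
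$$\Pr\big(\varrho(x,A_j)>a\big)\le\exp(-c|A_j|a^{\bar s}),$$
so $\mathbb E\varrho(x,A_j)^2\le C16^{-j}$.

Let $a_J(x)$ be a $\varrho$-nearest point of $A_J$ to $x$. Recursively, let $a_{j-1}(x)$ be a nearest point of $A_{j-1}$ to $a_j(x)$, breaking ties by index. Then
$$\varrho(x,a_{j-1}(x))\le2\varrho(x,a_j(x))+\varrho(x,A_{j-1}),$$
and hence
$$\|\varrho(x,a_j(x))\|_{L^2}\le C\sum_{i\ge j}2^{i-j}4^{-i}\le C4^{-j}.$$

Telescope $h(x)$ along this chain. At level $j$, group the examples according to $a_j(x)$. The signs in a group of size $v$ have a sum of expected absolute value at most $\sqrt v$. By Cauchy–Schwarz, level $j$ therefore contributes at most $C4^{-j}\sqrt{|A_j|/n}$. The constant term $h(a_0)$ contributes at most $Cn^{-1/2}$, and the remainder $h(x)-h(a_J(x))$ contributes at most $C4^{-J}$. Since $\bar s\ge3$ and $4^{J\bar s}\asymp n$,
$$\mathbb E\mathfrak R_{\mathcal S_2}(\mathcal F)\le C4^{-J}+Cn^{-1/2}\sum_{j=0}^J4^{j(\bar s/2-1)}\le Cn^{-1/\bar s}.\qquad∎$$
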